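\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\textbf{The Revelation Principle for Sequential-Move Mechanisms:\\
A Dichotomy for Payoff-Based Solution Concepts}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiong (2024) shows that, under auxiliary conditions, implementability by a
sequential-move game can be read off from primitives when the solution concept
is additive or monotonic. We prove a converse. We consider concepts given by a
\emph{criterion}: an arbitrary rule that decides, from the joint distribution of
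the two payoffs, whether a type prefers the truth to imitating another type. We
assume only that the rule accepts a sure tie and is not tempted by a
sufficiently low sure payoff. For deterministic mechanisms with perfect recall,
Xiong's canonical operator characterizes implementability in all finite problems
with a full-support, possibly correlated, prior \emph{if and only if} the
criterion is additive or monotonic. In these two cases implementability is
decidable in polynomial time, provided the criterion is. For every other such
criterion it is NP-hard with two agents. The hard side includes all interior
Hurwicz and quantile criteria. We also extend the positive result, on arbitrary
type spaces, to any mixture of additive and monotonic agents, and weaken its
dissectibility assumption.
\end{abstract}

\section{Introduction}

A designer who may use a sequential-move game chooses whom to ask, what to ask,
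and what to tell each agent about the answers of the others. A revelation
principle is useful to the extent that it makes these choices for her.

For obvious dominance \cite{li} and strong-obvious dominance \cite{pt}, it is
enough to let agents take turns making public statements about their types
\cite{ag,bg,mack,pt}. For obvious dominance, Golowich and Li \cite{gl} remove the
remaining choice. The designer may always ask the finest question that can be
answered obviously, and this decides implementability in polynomial time.

Xiong \cite{xiong} treats general solution concepts. He isolates two properties.
A concept is \emph{additive} if incentives survive when information is pooled,
and \emph{monotonic} if they survive when information is refined. Subject to
auxiliary conditions, he proves that under an additive concept the direct
mechanism suffices, and that under a monotonic concept a social choice function
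is implementable exactly when a canonical operator $\gamma$, defined on
primitives, is achievable. The first case can also be expressed through $\gamma$.

These are sufficient conditions, and familiar concepts satisfy neither. Examples
are the concepts in which an agent compares median payoffs, or averages of best
and worst payoffs. This leads to our question:
\begin{equation}
\left(
\begin{array}{c}
\text{is there a third class of solution concepts for which implementability}\\
\text{can be checked by }\gamma\text{, or by any other efficient test on primitives?}
\end{array}
\right)  \label{question}
\end{equation}

We answer (\ref{question}) for every concept given by a \emph{proper criterion}.
A criterion is any set of distributions of the pair (payoff from the truth,
payoff from a lie), namely those at which the truth is acceptable. It is proper
if it accepts a sure tie, and if a sufficiently low sure payoff makes a lie
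unattractive. No continuity or transitivity is assumed. Xiong's notions of
perfect Bayesian equilibrium, weak dominance*, max-min equilibrium and obvious
dominance are all given by proper criteria.

Our main result, Theorem \ref{thm:main}, is a dichotomy for proper criteria. The
canonical operator characterizes implementability in all finite problems if and
only if the criterion is additive or monotonic. For \emph{each} of the remaining
criteria, deciding implementability is NP-hard with two agents, so no
polynomial-time test can replace $\gamma$ unless P${}={}$NP. In particular, let
agents rank lotteries by a function that respects stochastic dominance and
prefers a sure $1$ to a sure $0$. Then a single violation of the independence
axiom makes implementability NP-hard (Theorem \ref{thm:lottery}).

We also strengthen the positive side. Proposition \ref{prop:positive} holds on
arbitrary type spaces for abstract normal solution notions, including
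strong-obvious dominance. It lets some agents be additive and the others
monotonic, and it replaces Xiong's dissectibility by a weaker requirement.

We keep the framework of \cite{xiong} throughout. Mechanisms are deterministic
and have perfect recall, strategies are pure, and a type compares the truth with
imitating another type at the information set where the two part. Our hard
problems use specially constructed utilities and a correlated prior. The prior
is immaterial for criteria that ignore probabilities, such as Hurwicz's.

The proof of Proposition \ref{prop:positive} adapts the arguments of
\cite{gl,xiong}. The new work lies in the converse, whose form is modeled on
Schaefer's dichotomy theorem \cite{schaefer}. Auletta et al.\ \cite{appv} prove
that implementability is NP-complete in another setting where the revelation
principle fails, that of partial verification. Sequential mechanisms are known to
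be more powerful than static ones outside expected utility; see Bose and Daripa
\cite{bd}, Ahn, Zhang and Zhang \cite{azz}, and the references in the latter.
That literature studies surplus extraction, and it builds on the classical link
between independence and dynamic consistency \cite{ks}. Whitmeyer \cite{whit}
proves a different converse to the revelation principle, concerning how a
principal evaluates multiple equilibria of a simultaneous-move game. We know of
no earlier classification of solution concepts that answers (\ref{question}).

Section \ref{sec:summary} explains the idea, Section \ref{sec:model} gives the
model, and Section \ref{sec:tools} defines the canonical operator and criteria.
Section \ref{sec:positive} treats additive and monotonic agents, and Section
\ref{sec:dichotomy} proves the dichotomy. Section \ref{sec:conclusion}
concludes. The lemmas are proved in Appendix \ref{sec:proofs}.

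\section{The dichotomy: a conceptual summary}
\label{sec:summary}

If an agent is additive, telling her nothing is never a mistake. If she is
monotonic, telling her everything is never a mistake. The canonical operator
handles both cases: it first questions everyone simultaneously, and from then on
it publishes all answers after each round.

Now suppose that the criterion is neither. A failure of additivity gives two
acceptable distributions with an unacceptable mixture. From it we build types
who object when they are told \emph{too little}. A failure of monotonicity gives
an acceptable distribution with an unacceptable part. From it we build a type
who objects when she is told \emph{too much}. We give both kinds of types to
agent 1 and let agent 2 observe an element of a set $\Omega$. Before agent 1
speaks, the designer tells her a cell of a partition of $\Omega$. The first kind
of type forces each cell to be a singleton or to lie in one of a list of
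triples. The second kind bounds the number of cells by $|\Omega|/3$. The
designer must therefore find a three-dimensional matching.

There are two obstacles. First, we know the verdict of the criterion on only a
few distributions, so every objection must reproduce one of them exactly. We
meet this by including one objecting type for each possible size of a cell.
Second, each element of $\Omega$ must present agent 1 with a distribution of
payoffs, although the model has no chance moves. We store the required noise in
agent 2's type. The designer could then elicit the noise and disclose it. To
prevent this we use the failure of additivity once more, so that agent 2 refuses
to reveal the noise until agent 1 has made her decisive announcement.

\section{Model}
\label{sec:model}

The set $\mathcal{I}$ of agents is finite. The state space is
$\Theta=\times_{i\in\mathcal{I}}\Theta_i$, and $\mathcal{X}$ is a set of
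outcomes. Type $a\in\Theta_i$ has utility $u_i^a:\mathcal{X}\to\mathbb{R}$. A
social choice function (SCF) is a map $f:\Theta\to\mathcal{X}$. A \emph{box} is a
product $E=\times_iE_i$ of nonempty sets $E_i\subset\Theta_i$. Inclusions are
weak, and $\Pi(a)$ is the cell of a partition $\Pi$ that contains $a$.

\subsection{Mechanisms}

We describe a game and a strategy profile together, naming each action by the
set of types that take it.

\begin{define}
\label{def:mech}
A mechanism is a rooted tree of bounded depth in which every node $h$ carries a
box $E^h$, and the root carries $\Theta$. At a non-terminal node $h$, one agent
$i$ announces a cell $A$ of a partition $\Pi^h$ of $E_i^h$ with at least two
cells. This leads to a child with box $A\times E^h_{-i}$. The nodes of each agent
are divided into information sets, and $h\sim h'$ means that $h$ and $h'$ lie in
the same one. If $h\sim h'$, we require:
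\begin{enumerate}
\item[(a)] $\Pi^h=\Pi^{h'}$, and hence $E_i^h=E_i^{h'}$ for the mover $i$;
\item[(b)] if $i$ announced $A$ at a node $g$ on the way to $h$, then she
announced $A$ at some node $g'\sim g$ on the way to $h'$.
\end{enumerate}
\end{define}

Up to the names of actions, this is the class $\mathcal{GS}^{\text{PC}}$ of
pruned perfect-recall games on which Xiong \cite[Sections 4 and 5]{xiong} defines
implementation. The \emph{play} of $\theta$ is the path formed by the nodes $h$
with $\theta\in E^h$. A node $h$ of agent $i$ \emph{separates} $a$ from $a'$ if
they lie in different cells of $\Pi^h$. At $h$, agent $i$ knows that the types of
the others lie in
\[
K(h)=\bigcup_{h'\sim h}E^{h'}_{-i}.
\]
A mechanism is \emph{simultaneous-move} if each agent has at most one information
set, and $K(h)=\Theta_{-i}$ at each node $h$ of each agent $i$.

\subsection{Solution notions and implementation}

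Fix $f$. A \emph{solution notion} for agent $i$ assigns a value
$\rho_i(a,a',A,K)\in\{0,1\}$ to all $a,a'\in\Theta_i$, all $A\subset\Theta_i$
containing $a$, and all nonempty $K\subset\Theta_{-i}$. The value is $1$ when
type $a$, knowing $K$, is willing to announce $A$ instead of imitating $a'$.

\begin{define}
A mechanism implements $f$ if $f$ is constant on the box of each terminal node,
and
\begin{equation}
\rho_i\bigl(a,a',\Pi^h(a),K(h)\bigr)=1
\label{IC}
\end{equation}
whenever a node $h$ of agent $i$ separates $a$ from $a'$. If such a mechanism
exists, $f$ is implementable.
\end{define}

\begin{define}
\label{def:properties}
The notion $\rho_i$ is
\begin{itemize}
\item normal if $\rho_i(a,a',A,E_{-i})=1$ whenever $f$ is constant on the box
$E$, $a\in A\subset E_i$ and $a'\in E_i$;
\item regular if it does not depend on $A$, in which case we write
$\rho_i(a,a',K)$;
\item additive if it is regular, and $\rho_i(a,a',\Theta_{-i})=1$ whenever
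$\rho_i(a,a',K)=1$ for all cells $K$ of some partition of $\Theta_{-i}$;
\item monotonic if $\rho_i(a,a',A,K)=1$ implies $\rho_i(a,a',A',K')=1$ whenever
$a\in A'\subset A$ and $\varnothing\neq K'\subset K$.
\end{itemize}
\end{define}

Xiong requires monotonicity in $K$ and, separately, \emph{dissectibility}: the
value at $A$ is $1$ if and only if the value at $\{a,b\}$ is $1$ for every
$b\in A$. These two conditions imply monotonicity as defined here, and the
converse fails.\footnote{Require both obvious dominance and
$|f(A\times K)|\leq2$. This notion is normal and monotonic, but in general it is
not dissectible.}

We use two facts about information sets. The second appears in the proof of
\cite[Proposition 1]{xiong}.

\begin{lemma}
\label{lem:info}
Fix a mechanism and an agent $i$.
\begin{enumerate}
\item[(a)] If $g$ and $h$ are nodes of $i$, and $g$ precedes or equals $h$, then
$K(h)\subset K(g)$.
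\item[(b)] Let $a\neq a'$ be types of $i$. Take one set $K(h)$ for each
information set that separates $a$ from $a'$, and one set $E^h_{-i}$ for each
terminal node $h$ with $a,a'\in E_i^h$. These sets partition $\Theta_{-i}$.
\end{enumerate}
\end{lemma}

\section{Tools}
\label{sec:tools}

\subsection{The canonical operator}

Suppose that each $\rho_i$ is regular or monotonic. A partition $\Pi$ of $E_i$ is
\emph{consistent at} the box $E$ if $\rho_i(a,a',\Pi(a),E_{-i})=1$ for all $a,a'$
in different cells. The one-cell partition is consistent. So is the common
refinement of all consistent partitions: two types that it separates are
separated by some consistent partition, and shrinking the cell of $a$ preserves
the value $1$.

Let $\gamma_i[E,\theta]$ be the cell of $\theta_i$ in this finest consistent
partition. For $\theta\in E$ put
\[
\gamma[E,\theta]=\times_i\gamma_i[E,\theta],\qquad
\gamma_{(0)}[\theta]=\Theta,\qquad
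\gamma_{(n+1)}[\theta]=\gamma\bigl[\gamma_{(n)}[\theta],\theta\bigr].
\]
The operator is \emph{achievable} if there is $N$ with
$\gamma_{(N)}[\theta]=\{\theta\}$ for all $\theta$. For a regular notion, the
cells are the components of the graph that joins $a$ and $a'$ when
$\rho_i(a,a',E_{-i})=0$ or $\rho_i(a',a,E_{-i})=0$. In that case $\gamma$ is
exactly Xiong's $\gamma^{(\rho,f)}$.

The \emph{canonical mechanism} proceeds in rounds. In a round that starts with
box $E$, each agent whose finest consistent partition at $E$ is nontrivial
announces her cell. She knows all announcements of earlier rounds and none of
the current round. The mechanism stops when no agent has a move. The next lemma
is the counterpart of \cite[Lemma 7]{xiong}.

\begin{lemma}
\label{lem:canonical}
Let each $\rho_i$ be regular or monotonic. If $\gamma$ is achievable, then the
canonical mechanism implements $f$.
\end{lemma}

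\subsection{Criteria}

To ask whether a revelation principle holds \emph{for a solution concept}, we
need one rule that generates a solution notion in every problem.

A \emph{finite problem} consists of finite type spaces, an SCF, rational-valued
utilities, and a common prior $\mu$ on $\Theta$ with positive rational
probabilities. For computational statements, it is given by tables of $f(\theta)$,
$\mu(\theta)$ and $u_i^a[f(\theta)]$. Let $\mathcal{L}$ be the set of finitely
supported distributions on $\mathbb{Q}^2$ with rational probabilities, and let
$\delta_z$ be the point mass at $z$.

\begin{define}
A criterion is a set $\C\subset\mathcal{L}$. In a finite problem it induces the
regular notions defined as follows: $\rho_i(a,a',K)=1$ if and only if the
distribution of
\[
(x,y)=\bigl(u_i^a[f(a,\theta_{-i})],\ u_i^a[f(a',\theta_{-i})]\bigr)
\]
under $\mu(\,\cdot\mid\theta_i=a,\ \theta_{-i}\in K)$ belongs to $\C$.
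\end{define}

\begin{define}
\label{def:criterion}
A criterion $\C$ is
\begin{itemize}
\item proper if $\delta_{(v,v)}\in\C$ for all $v\in\mathbb{Q}$, and for every
finite $V\subset\mathbb{Q}$ there is $\ell\in\mathbb{Q}$ such that $\C$ contains
all members of $\mathcal{L}$ supported in $V\times\{\ell\}$;
\item additive if it is closed under mixtures with rational weights;
\item monotonic if $\pi\in\C$, $\pi'\in\mathcal{L}$ and
$\supp\pi'\subset\supp\pi$ imply $\pi'\in\C$.
\end{itemize}
\end{define}

A proper criterion induces normal notions. An additive criterion induces additive
notions, because the distribution on $\Theta_{-i}$ is a mixture of the
distributions on the cells of any partition. A monotonic criterion induces
monotonic notions, because shrinking $K$ shrinks the support.

The converses of the last two statements also hold. To see this, note that any
mixture $\lambda\pi_0+(1-\lambda)\pi_1$ with rational $\lambda\in(0,1)$ arises in
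the following \emph{two-cell problem}. Agent 1 has types $a,a'$. Agent 2 has an
independent type $(j,z)$ with $j\in\{0,1\}$ and $z\in\supp\pi_j$, where $j=0$ has
probability $\lambda$, and $z$ has distribution $\pi_j$ given $j$. The SCF is the
identity on $\mathcal{X}=\Theta$. Against $(j,z)$, the payoffs of $a$ from
reporting $a$ and $a'$ form the pair $z$. All other types have constant utility.
A failure of additivity of $\C$ is such a mixture. So is a failure of
monotonicity, since $\supp\pi'\subset\supp\pi$ makes $\pi$ a mixture of $\pi'$
and another distribution. Hence $\C$ is additive (monotonic) exactly when the
notions it induces are additive (monotonic) in all finite problems.

The four regular notions of \cite{xiong} come from the following criteria. Each
is proper, with $\ell=\min V$.
\[
\begin{tabular}{|l|l|c|c|}
\hline
& $\pi\in\C$ if and only if & additive & monotonic\\ \hline
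perfect Bayesian equilibrium & $\mathbb{E}_\pi[x-y]\geq0$ & yes & no\\ \hline
weak dominance* & $x\geq y$ on $\supp\pi$ & yes & yes\\ \hline
max-min equilibrium & $\min x\geq\min y$ & yes & no\\ \hline
obvious dominance & $\min x\geq\max y$ & no & yes\\ \hline
\end{tabular}
\]
Strong-obvious dominance depends on $A$, so it is not given by a criterion. It is
covered by Proposition \ref{prop:positive} below.

\section{Additive and monotonic agents: revelation principle}
\label{sec:positive}

\begin{prop}
\label{prop:positive}
Let the type spaces be arbitrary. Suppose that each $\rho_i$ is normal, and is
additive or monotonic; the alternative may differ across agents. Then $f$ is
implementable if and only if $\gamma$ is achievable.
\end{prop}

\noindent\textbf{Proof of Proposition \ref{prop:positive}:} The ``if'' part is
Lemma \ref{lem:canonical}. Conversely, let a mechanism of depth at most $N$
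implement $f$.

Let $\rho_i$ be additive and $a\neq a'$. Every cell $K$ of the partition in Lemma
\ref{lem:info}(b) has $\rho_i(a,a',K)=1$, by (\ref{IC}) or by normality. Hence
\begin{equation}
\rho_i(a,a',\Theta_{-i})=1\quad\text{for all }a\neq a',
\label{static}
\end{equation}
and so $\gamma_i[\Theta,\theta]=\{\theta_i\}$ for all $\theta$.

Fix $\theta$, let $h_0,\dots,h_k$ be its play, and put $F^n=\gamma_{(n)}[\theta]$.
These boxes decrease in $n$. We show by induction that
$F^{n+1}\subset E^{h_n}$ for $n\leq k$. This is clear for $n=0$. Suppose that it
holds for some $n<k$, and let $i$ move at $h_n$. It suffices to prove
$F_i^{n+2}\subset\Pi^{h_n}(\theta_i)$. If $\rho_i$ is additive, then
$F_i^{n+2}=\{\theta_i\}$. If $\rho_i$ is monotonic, note that
$F^{n+1}_{-i}\subset E^{h_n}_{-i}\subset K(h_n)$. By (\ref{IC}) and monotonicity,
the restriction of $\Pi^{h_n}$ to $F_i^{n+1}$ is consistent at $F^{n+1}$. The
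finest consistent partition refines it, which gives the inclusion.

Thus $F^{N+1}\subset E^{h_k}$, and $f$ is constant on $F^{N+1}$. By normality,
the partitions into singletons are consistent at $F^{N+1}$. Hence
$F^{N+2}=\{\theta\}$.\done

Xiong asks which concepts gain nothing from sequential moves, and shows that
additivity is sufficient. For proper criteria it is also necessary.

\begin{prop}
\label{prop:static}
A proper criterion is additive if and only if, in every finite problem, an
implementable SCF is implementable by a simultaneous-move mechanism.
\end{prop}

\noindent\textbf{Proof of Proposition \ref{prop:static}:} If $\C$ is additive and
$f$ is implementable, then (\ref{static}) holds for all agents, so the direct
mechanism implements $f$. Otherwise take the two-cell problem for
$\pi_0,\pi_1\in\C$ whose mixture is not in $\C$. Its SCF is implemented by asking
agent 2 for her type, telling agent 1 only $j$, and then asking for her type. A
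simultaneous-move mechanism would have to separate $a$ from $a'$ with
$K=\Theta_2$, contrary to (\ref{IC}).\done

\section{General criteria: the dichotomy}
\label{sec:dichotomy}

\subsection{The main theorem}

An instance of \emph{three-dimensional matching} consists of disjoint sets
$\Omega_1,\Omega_2,\Omega_3$ of a common size $n\geq2$, with union $\Omega$, and
a list of triples $J_1,\dots,J_r\subset\Omega$ with $r\geq1$. Each triple has one
element in each of the three sets. A \emph{matching} is a partition of $\Omega$
into listed triples. Deciding whether a matching exists is NP-complete
\cite{karp}.

\begin{prop}
\label{prop:hard}
Fix a proper criterion that is neither additive nor monotonic. From each instance
of three-dimensional matching one can construct, in polynomial time, a finite
problem with two agents in which
\begin{enumerate}
\item[(a)] $f$ is implementable if and only if the instance has a matching;
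\item[(b)] $\gamma$ is not achievable.
\end{enumerate}
\end{prop}

\begin{theo}
\label{thm:main}
Let $\C$ be a proper criterion, used by all agents.
\begin{enumerate}
\item[(i)] The equivalence ``$f$ is implementable $\Longleftrightarrow$ $\gamma$
is achievable'' holds in all finite problems if and only if $\C$ is additive or
monotonic.
\item[(ii)] If $\C$ is neither additive nor monotonic, then deciding
implementability in finite problems is NP-hard, even with two agents.
\item[(iii)] Suppose that membership in $\C$ is decidable in polynomial time.
Then deciding implementability in finite problems is in P if $\C$ is additive or
monotonic, and is NP-complete otherwise.
\end{enumerate}
\end{theo}

\noindent\textbf{Proof of Theorem \ref{thm:main}:} The ``if'' part of (i) is
Proposition \ref{prop:positive}. For the ``only if'' part, apply Proposition
\ref{prop:hard} to an instance with $n=2$ and two disjoint triples. Part (ii)
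follows from Proposition \ref{prop:hard}(a).

For (iii), each value of $\gamma$ is found by computing connected components,
using polynomially many membership tests on inputs of polynomial size. For each
$\theta$, the sequence $\gamma_{(n)}[\theta]$ is constant after at most
$\sum_i|\Theta_i|$ steps. So achievability is in P, and (i) gives the first
claim. For the second, a mechanism has at most $|\Theta|$ terminal nodes and
hence fewer than $2|\Theta|$ nodes. Given the tree and its information sets, one
can check Definition \ref{def:mech} and implementation in polynomial time. So
implementability is in NP, and (ii) applies.\done

\subsection{Proof of Proposition \ref{prop:hard}}

Fix $\C$ as in the proposition. Apart from properness, the following lemma is all
that we use about it.

\begin{lemma}
\label{lem:witness}
\begin{enumerate}
\item[(a)] There are $S_0,S_1\in\C$, positive integers $\alpha,\beta$, and a
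point $z^*\in\supp S_0$ such that
\[
U=\frac{\alpha S_0+\beta S_1}{\alpha+\beta}\notin\C,
\]
and either $\delta_{z^*}\notin\C$ (Case I) or $S_0=\delta_{z^*}$ (Case II).
\item[(b)] There are $T,R\in\mathcal{L}$ and a positive integer $\nu$ such that
$T\notin\C$ and $(T+\nu R)/(1+\nu)\in\C$.
\end{enumerate}
\end{lemma}

Let $Z$ be the union of the supports of $S_0,S_1,T,R$. Let $\ell$ be given by
properness for the set of first coordinates of points of $Z$. Let $d$ be a common
denominator of the probabilities in these four distributions. For each
$\pi\in\{S_0,S_1,T,R\}$, fix a map $\xi_\pi:\{1,\dots,d\}\to Z$ that sends the
uniform distribution to $\pi$. All these objects depend on $\C$ alone.

\paragraph{Utilities.} We take $\mathcal{X}=\Theta$ and $f(\theta)=\theta$. Thus
every terminal box of an implementing mechanism is a singleton. Each type $a$ of
agent $i$ will receive a map $\psi_a=(\psi_a^1,\psi_a^2):\Theta_{-i}\to Z$ and a
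set of \emph{targets} $\tau(a)\subset\Theta_i\setminus\{a\}$. Her utility is
\[
u_i^a(a',\theta_{-i})=
\begin{cases}
\psi_a^1(\theta_{-i}) & \text{if }a'=a,\\
\psi_a^2(\theta_{-i}) & \text{if }a'\in\tau(a),\\
\ell & \text{otherwise.}
\end{cases}
\]
Let $\Lambda_a(K)$ be the distribution of $\psi_a$ under
$\mu(\,\cdot\mid a,K)$. By the choice of $\ell$, for $a'\neq a$,
\begin{equation}
\rho_i(a,a',K)=0\quad\Longleftrightarrow\quad
a'\in\tau(a)\ \text{ and }\ \Lambda_a(K)\notin\C.
\label{target}
\end{equation}

\paragraph{Types.} The \emph{ordinary} types of agent 1 are a type $c$ and all
triples
\[
(k,e,m)\quad\text{with}\quad 1\leq k\leq r,\quad e\in\Omega\setminus J_k,\quad
1\leq m\leq3n-1.
\]
Her remaining types are the \emph{key} types $P=P_0\cup P_1$. Here
$P_1=\{1\}\times\supp S_1$, while $P_0=\{0\}\times\supp S_0$ in Case I and
$P_0=\varnothing$ in Case II. Divide $\Theta_1$ into nonempty \emph{levels}
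$L_1,\dots,L_{r+1}$ by putting $(k,e,m)$ in $L_k$, putting $c$ in $L_1$, and
setting $L_{r+1}=P$.

To each ordinary type $b$ and each $\omega\in\Omega$, assign a positive integer
$w(b,\omega)$ and a distribution $Q(b,\omega)$:
\[
\begin{array}{|c|c|c|c|}
\hline
b & \omega & w(b,\omega) & Q(b,\omega)\\ \hline
c & \omega\in\Omega_1 & 2\nu & R\\
c & \omega\notin\Omega_1 & 1 & T\\ \hline
(k,e,m) & \omega=e & m\alpha & S_0\\
(k,e,m) & \omega\neq e & \beta & S_1\\ \hline
\end{array}
\]
Let $W_\omega$ be the sum of $w(b,\omega)$ over ordinary $b$, and let
$W=\max_\omega W_\omega$. Put
\[
\Theta_2=\Omega\times\{1,\dots,d\}\times\{1,\dots,W\}.
\]
The \emph{bundle} $B_\omega$ is the set of types with first coordinate $\omega$,
and $B_J=\bigcup_{\omega\in J}B_\omega$ for $J\subset\Omega$.

\paragraph{Targets and payoffs.} For $p\in P$ and $t=(\omega,s,j)\in\Theta_2$, set
\begin{gather*}
\tau(c)=P,\qquad \tau(k,e,m)=(L_k\cup L_{k+1})\setminus\{(k,e,m)\},\\
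\tau(p)=\varnothing,\qquad \tau(t)=B_\omega\setminus\{t\}.
\end{gather*}
For an ordinary type $b$ and a key type $p$ with second component $z$, set
\[
\psi_b(t)=\xi_{Q(b,\omega)}(s),\qquad \psi_p(t)=z^*,\qquad
\psi_t(b)=z^*,\qquad \psi_t(p)=z.
\]

\paragraph{The prior.} For $t=(\omega,s,j)$, let $\kappa_t=(W_\omega+1)/S_0(z^*)$
in Case I and $\kappa_t=j$ in Case II. The prior $\mu$ is proportional to the
weights
\begin{align*}
\bar w(b,t)&=w(b,\omega) &&\text{for ordinary }b,\\
\bar w((1,z),t)&=\kappa_t\,(\beta/\alpha)\,S_1(z) &&\text{for }(1,z)\in P_1,\\
\bar w((0,z),t)&=\kappa_tS_0(z)-W_\omega\mathbf{1}\{z=z^*\} &&\text{for }(0,z)\in P_0.
\end{align*}
All weights are positive rationals. We have $|\Theta_1|=O(rn^2)$, $W=O(rn^3)$ and
$|\Theta_2|=O(rn^4)$, so the construction takes polynomial time.

Four lemmas describe this problem. The first computes the distributions that we
need.

\begin{lemma}
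\label{lem:laws}
Let $\varnothing\neq J\subset\Omega$ and $t\in\Theta_2$.
\begin{enumerate}
\item[(a)] $\Lambda_c(B_J)\notin\C$ if $J\cap\Omega_1=\varnothing$, and
$\Lambda_c(B_J)\in\C$ if $J$ is a listed triple.
\item[(b)] Let $b=(k,e,m)$. Then $\Lambda_b(B_J)\notin\C$ if $e\in J$ and
$|J|=m+1$, and $\Lambda_b(B_J)\in\C$ if $e\notin J$ or $|J|=1$.
\item[(c)] $\Lambda_t(P_1)\in\C$ and $\Lambda_t(\Theta_1\setminus P_1)\in\C$.
\item[(d)] In Case I, $\Lambda_t(K)\notin\C$ if $K=\Theta_1$, and also if $K$ is
nonempty and disjoint from $P$.
\item[(e)] In Case II, if $P\cup\{c\}\subset K\subset\Theta_1$, then every bundle
contains a type $t'$ with $\Lambda_{t'}(K)\notin\C$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:yes}
If the instance has a matching, then $f$ is implementable.
\end{lemma}

The next lemma says that the designer cannot elicit the noise early.

\begin{lemma}
\label{lem:lock}
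In any mechanism that implements $f$, if a node $h$ satisfies
$P\cup\{c\}\subset E_1^h$, then $E_2^h$ is a union of bundles.
\end{lemma}

Call a node $h$ of agent 1 \emph{opening} if $E_1^h=\Theta_1$, that is, if she has
not moved before. By Definition \ref{def:mech}(a), the opening nodes form a union
of information sets.

\begin{lemma}
\label{lem:no}
In any mechanism that implements $f$, each opening information set has
$K(h)=B_J$ for a listed triple $J$, and these triples form a matching.
\end{lemma}

\noindent\textbf{Proof of Proposition \ref{prop:hard}:} Lemmas \ref{lem:yes} and
\ref{lem:no} give (a). For (b), suppose that $\gamma$ is achievable. By Lemma
\ref{lem:canonical}, the canonical mechanism implements $f$. By (\ref{target}),
the partition of $\Theta_2$ into bundles is consistent at $\Theta$, so the first
round reveals agent 2's bundle. A node of agent 1 therefore has $K(h)=\Theta_2$
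if it is in the first round, and has $K(h)$ inside one bundle otherwise. As there
are at least six bundles, neither set is a union of exactly three. This
contradicts Lemma \ref{lem:no}.\done

\subsection{Preferences over lotteries}

Let $v$ be a real function on the finitely supported lotteries over $\mathbb{Q}$
with rational probabilities. Let $\C^v$ consist of the $\pi\in\mathcal{L}$ whose
marginals satisfy $v(\pi^1)\geq v(\pi^2)$. We say that $v$ satisfies
\emph{independence} if, for all lotteries $p,q,o$ and all rational
$\lambda\in(0,1)$,
\[
v(p)\geq v(q)\quad\Longrightarrow\quad
v(\lambda p+(1-\lambda)o)\geq v(\lambda q+(1-\lambda)o).
\]

\begin{theo}
\label{thm:lottery}
Let $v$ be weakly increasing under first-order stochastic dominance, with
$v(\delta_1)>v(\delta_0)$, and let all agents use $\C^v$. If $v$ satisfies
independence, then in every finite problem an implementable SCF is implementable
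by a simultaneous-move mechanism. Otherwise achievability of $\gamma$ does not
characterize implementability, and deciding implementability in finite problems
is NP-hard with two agents.
\end{theo}

\noindent\textbf{Proof of Theorem \ref{thm:lottery}:} The criterion is proper,
with $\ell=\min V$. It contains $\frac12\delta_{(0,1)}+\frac12\delta_{(1,0)}$ but
not $\delta_{(0,1)}$, so it is not monotonic. If it is additive, then mixing the
product distributions $p\otimes q$ and $o\otimes o$ gives independence.
Conversely, under independence, $v(p)\geq v(q)$ and $v(p')\geq v(q')$ give
\[
v(\lambda p+(1-\lambda)p')\geq v(\lambda q+(1-\lambda)p')\geq
v(\lambda q+(1-\lambda)q'),
\]
so $\C^v$ is additive. Now apply Proposition \ref{prop:static} and Theorem
\ref{thm:main}.\done

The hardness in Theorem \ref{thm:lottery} persists if a type who gives a false
answer may continue arbitrarily, instead of imitating one fixed type. The added
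constraints leave Lemma \ref{lem:no} intact. For Lemma \ref{lem:yes}, choose
$\ell$ below all coordinates of all points of $Z$. After a false answer at $h$,
type $a$ obtains an outcome $(a',\theta_{-i})$, where $a'$ may depend on
$\theta_{-i}$ but is separated from $a$ at $h$. If $h$ separates $a$ from no
target, her payoff is $\ell$. Otherwise it is at most $\psi_a^2(\theta_{-i})$,
the payoff from imitating such a target, and that deviation is already deterred.

\subsection{Hurwicz and quantile criteria}

For $\eta\in(0,1)$, consider the Hurwicz value
$v(p)=\eta\max\supp p+(1-\eta)\min\supp p$ and the quantile
$v(p)=\min\{x:p((-\infty,x])\geq\eta\}$.

\begin{theo}
\label{thm:examples}
For every $\eta\in(0,1)$, deciding implementability in finite two-agent problems
is NP-hard under the Hurwicz criterion and under the quantile criterion.
\end{theo}

\noindent\textbf{Proof of Theorem \ref{thm:examples}:} Both functions satisfy the
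hypotheses of Theorem \ref{thm:lottery}, so we only need violations of
independence.

For the Hurwicz value, take a rational $x\in[\eta,1)$, $p=\delta_x$,
$q=\frac12\delta_0+\frac12\delta_1$, $o=\delta_0$ and $\lambda=\frac12$. Then
$v(p)=x\geq\eta=v(q)$, while the two mixtures have values $\eta x<\eta$.

For the quantile, take a rational $\lambda\in[\eta,\sqrt\eta)$, $p=\delta_1$,
$q=\lambda\delta_0+(1-\lambda)\delta_2$ and $o=\delta_2$. Then $v(p)=1>0=v(q)$,
while the two mixtures have values $1<2$.\done

At $\eta=0$ the Hurwicz criterion is max-min equilibrium, for which the direct
mechanism suffices \cite[Theorem 2]{xiong}. An arbitrarily small weight on the
best case thus moves the problem from P to NP-hard.

\section{Conclusion}
\label{sec:conclusion}

Among proper criteria, the additive and the monotonic ones are exactly those for
which the canonical operator yields a revelation principle. Unless P${}={}$NP, no
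other proper criterion admits a polynomial-time test of implementability. We have
not determined whether the boundary is the same when the criterion uses
probabilities and types must be independent. The converse for notions that
depend on the announced cell, as strong-obvious dominance does, also remains
open.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:info}}

(a) By Definition \ref{def:mech}(b), each $h'\sim h$ follows or equals some
$g'\sim g$. Hence $E^{h'}_{-i}\subset E^{g'}_{-i}\subset K(g)$.

(b) Let $H$ consist of the nodes that separate $a$ from $a'$ and the terminal
nodes $h$ with $a,a'\in E_i^h$. Fix $\theta_{-i}$. The last node common to the
plays of $(a,\theta_{-i})$ and $(a',\theta_{-i})$ belongs to $H$. Conversely, any
$h\in H$ with $\theta_{-i}\in E^h_{-i}$ is that last common node. So the sets
$E^h_{-i}$, $h\in H$, partition $\Theta_{-i}$. By Definition \ref{def:mech}(a),
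the separating nodes form a union of information sets. Merging the cells that
belong to one information set gives the claim.\done

\subsection{Proof of Lemma \ref{lem:canonical}}

Write each round as a sequence of moves in a fixed order of the agents. Put two
nodes of an agent in the same information set when they belong to the same round
and follow the same earlier rounds. Both requirements of Definition
\ref{def:mech} hold. After $n$ rounds, the play of $\theta$ has box
$\gamma_{(n)}[\theta]$. If no agent has a move at some box, then $\gamma$ leaves
that box unchanged, so it is a singleton by achievability. The depth is at most
$N|\mathcal{I}|$. Finally, a node $h$ of agent $i$ in a round that starts with
$E$ has $K(h)=E_{-i}$, and $\Pi^h$ is consistent at $E$. This is
(\ref{IC}).\done

\subsection{Proof of Lemma \ref{lem:witness}}

(a) As $\C$ is not additive, some mixture $U$ of two members $S_0,S_1$ of $\C$,
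with positive rational weights, is outside $\C$. Suppose that
$\delta_{z^*}\notin\C$ for some $z^*\in\supp U$. After exchanging $S_0$ and $S_1$
if necessary, $z^*\in\supp S_0$, and we are in Case I.

Otherwise write $\supp U=\{z_1,\dots,z_m\}$, where every $\delta_{z_j}$ is in
$\C$. Let $U_j$ be $U$ conditioned on $\{z_1,\dots,z_j\}$. Then $U_1\in\C$ and
$U_m\notin\C$, so $U_{j-1}\in\C$ and $U_j\notin\C$ for some $j$. The distribution
$U_j$ is a mixture of $\delta_{z_j}$ and $U_{j-1}$ with positive rational weights.
Replacing $(S_0,S_1,U)$ by $(\delta_{z_j},U_{j-1},U_j)$ gives Case II.

(b) As $\C$ is not monotonic, there are $S\in\C$ and $T\in\mathcal{L}\setminus\C$
with $\supp T\subset\supp S$. Choose a positive integer $\nu$ with
$(1+\nu)S(z)\geq T(z)$ for all $z$, and put $R=((1+\nu)S-T)/\nu$.\done

\subsection{Proof of Lemma \ref{lem:laws}}

For an ordinary type $b$, the weight $\bar w(b,(\omega,s,j))$ does not depend on
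$(s,j)$. Hence
\begin{equation}
\Lambda_b(B_J)=\frac{\sum_{\omega\in J}w(b,\omega)\,Q(b,\omega)}
{\sum_{\omega\in J}w(b,\omega)}.
\label{mix}
\end{equation}

(a) For $b=c$, (\ref{mix}) equals $T$ if $J$ misses $\Omega_1$. On a listed
triple it equals $(2\nu R+2T)/(2\nu+2)\in\C$.

(b) If $e\in J$ and $|J|=m+1$, then (\ref{mix}) equals
$(m\alpha S_0+m\beta S_1)/(m\alpha+m\beta)=U$. It equals $S_1$ if $e\notin J$,
and $S_0$ if $J=\{e\}$.

(c) Let $t\in B_\omega$. The map $\psi_t$ sends the weights $\bar w(\cdot,t)$ on
$P_1$ to the measure $\kappa_t(\beta/\alpha)S_1$, so $\Lambda_t(P_1)=S_1$. It
sends the weights on the ordinary types to $W_\omega\delta_{z^*}$. In Case I it
sends the weights on $P_0$ to $\kappa_tS_0-W_\omega\delta_{z^*}$, so those on
$\Theta_1\setminus P_1$ go to $\kappa_tS_0$. In Case II, $P_0$ is empty and
$\delta_{z^*}=S_0$. In both cases $\Lambda_t(\Theta_1\setminus P_1)=S_0$.

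(d) By the computation in (c), $\Lambda_t(\Theta_1)$ is proportional to
$S_0+(\beta/\alpha)S_1$, so it equals $U$. If $K$ is disjoint from $P$, then
$\Lambda_t(K)=\delta_{z^*}$, which is outside $\C$ in Case I.

(e) Fix $\omega$ and let $j=\sum_{b\in K\setminus P}w(b,\omega)$. This is an
integer, it is at least $1$ because $c\in K$, and it is at most $W$. For
$t'=(\omega,1,j)$ we have $\kappa_{t'}=j$. So $\Lambda_{t'}(K)$ is proportional to
$j\delta_{z^*}+j(\beta/\alpha)S_1$, and it equals $U$.\done

\subsection{Proof of Lemma \ref{lem:yes}}

Fix a matching and consider the following mechanism. Agents observe their own
moves and the stated messages, and nothing else.
\begin{enumerate}
\item Agent 2 announces her bundle $B_\omega$.
\item Agent 1 is told the triple $J_k$ of the matching that contains $\omega$.
She announces whether her type is in $L_1\cup\dots\cup L_k$ or in
$L_{k+1}\cup\dots\cup L_{r+1}$.
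\item Agent 1 is told $\omega$ and announces her type. This move is omitted if
her type is already determined.
\item Agent 2 is told whether $\theta_1\in P_1$ and announces her type.
\end{enumerate}
This satisfies Definition \ref{def:mech}, and all terminal boxes are singletons.
By (\ref{target}), we need only check that $\Lambda_a(K(h))\in\C$ whenever a node
$h$ separates a type $a$ from one of her targets.

Step 1 separates no type from a target.

In step 2, $K(h)=B_{J_k}$. The only types separated from a target are $c$ and the
types $(k,e,m)$ with this value of $k$. Lemma \ref{lem:laws}(a) applies to $c$.
Lemma \ref{lem:laws}(b) applies to the others, because $e\notin J_k$.

In step 3, $K(h)=B_\omega$. Type $c$ was separated from all her targets in step
2, and key types have no targets. Lemma \ref{lem:laws}(b) with $|J|=1$ applies to
all remaining types.

In step 4, $K(h)$ is $P_1$ or $\Theta_1\setminus P_1$, and Lemma
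\ref{lem:laws}(c) applies.\done

\subsection{Proof of Lemma \ref{lem:lock}}

We use induction on the depth of $h$. The claim holds at the root. Let $g$ be the
parent of $h$. Then $P\cup\{c\}\subset E_1^g$, so $E_2^g$ is a union of bundles.
If agent 1 moves at $g$, then $E_2^h=E_2^g$ and we are done. Let agent 2 move at
$g$, and suppose that some bundle $B_\omega\subset E_2^g$ meets two cells of
$\Pi^g$. Then $g$ separates \emph{every} type in $B_\omega$ from one of her
targets. By (\ref{IC}) and (\ref{target}),
\begin{equation}
\Lambda_t(K(g))\in\C\quad\text{for all }t\in B_\omega.
\label{allaccept}
\end{equation}
Also $P\cup\{c\}\subset E_1^g\subset K(g)$. In Case II, this contradicts Lemma
\ref{lem:laws}(e).

In Case I, choose $t,t'\in B_\omega$ that are separated at $g$. No terminal box
contains both. So by Lemma \ref{lem:info}(b), $\Theta_1$ is partitioned by the
sets $K(g')$ of the information sets that separate $t$ from $t'$. Each satisfies
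$\Lambda_t(K(g'))\in\C$, because $t'$ is a target of $t$. The cell $K(g)$
contains $P$. Any other cell would be disjoint from $P$, which Lemma
\ref{lem:laws}(d) rules out. Hence $K(g)=\Theta_1$, and (\ref{allaccept})
contradicts Lemma \ref{lem:laws}(d).

Thus $\Pi^g$ splits no bundle, and $E_2^h$ is a union of bundles.\done

\subsection{Proof of Lemma \ref{lem:no}}

All nodes in an information set of agent 1 have the same set $E_1^h$. Lemma
\ref{lem:lock} therefore gives, for each node $h$ of agent 1,
\begin{equation}
P\cup\{c\}\subset E_1^h\quad\Longrightarrow\quad
K(h)=B_J\ \text{ for some nonempty }J\subset\Omega.
\label{clean}
\end{equation}

Agent 1 moves on every play, since terminal boxes are singletons. Until her first
move, the play depends only on $\theta_2$. So each $\theta_2$ lies in $E_2^h$ for
exactly one opening node $h$. By (\ref{clean}), the opening information sets have
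the form $K(h)=B_J$, where $J$ ranges over the cells of a partition $\mathcal{J}$
of $\Omega$. Fix $J\in\mathcal{J}$ and an opening node $h$ with $K(h)=B_J$.

First, \emph{$J$ is a singleton or is contained in a listed triple.} Suppose not.
For each $k\leq r$, choose $e\in J\setminus J_k$ and let $b_k=(k,e,|J|-1)$. This
is a type, because $2\leq|J|\leq3n$. By Lemma \ref{lem:laws}(b),
$\Lambda_{b_k}(B_J)\notin\C$. So $h$ separates $b_k$ from none of her targets,
and $L_k\cup L_{k+1}$ lies in one cell of $\Pi^h$. This holds for every $k$, and
the levels are nonempty. Hence $\Pi^h$ has only one cell, contrary to Definition
\ref{def:mech}.

Second, \emph{$J$ meets $\Omega_1$.} Choose $\theta_2\in E_2^h$. The play of
$(c,\theta_2)$ passes through $h$. Let $g$ be the last node of this play with
$P\cup\{c\}\subset E_1^g$; it follows or equals $h$. Since terminal boxes are
singletons, $g$ is not terminal. So $g$ is a node of agent 1 that separates $c$
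from a member of $P$, which is a target of $c$. Hence $\Lambda_c(K(g))\in\C$. By
(\ref{clean}), $K(g)=B_{J'}$ for some $J'$, and Lemma \ref{lem:laws}(a) shows that
$J'$ meets $\Omega_1$. By Lemma \ref{lem:info}(a), $J'\subset J$.

By the second claim, $\mathcal{J}$ has at most $n$ cells. By the first, each has
at most three elements. As $|\Omega|=3n$, there are exactly $n$ cells, each with
three elements. By the first claim again, each cell is a listed triple, so
$\mathcal{J}$ is a matching.\done

\end{document}
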